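# Rotation Without Angular Momentum: How SGD Explores Symmetry-Induced Flat Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous symmetry of a neural network turns each minimum into a valley. For scaling symmetries, conserved quantities of gradient flow tell where in the valley training ends. For rotations, the only linear symmetries that survive weight decay, the known law is a constraint: the total angular momentum vanishes. We determine what stochastic gradient descent (SGD) does in these valleys. For any analytic model, finite dataset and nondegenerate orbit of minima, we prove an alternative. Either the per-sample gradient flows have a conserved quantity that varies along the valley, or SGD with step size $\eta$ becomes uniformly distributed on the valley after a number of steps polynomial in $1/\eta$. No assumption is made on the rank of the noise. Although every step has zero angular momentum, the weights first turn at an explicit rate proportional to $\eta^2$, and they keep their phase up to time $\eta^{-3}$. Both scales are sharp for deep linear networks on almost every sufficiently large dataset. With step sizes $t^{-\alpha}$, their weights converge for $\alpha>1/2$, rotate forever for $1/3<\alpha\le 1/2$, and fill the valley for $\alpha\le 1/3$. The exponent $3$ also holds at identifiable full-rank minima of radial networks, low-rank adapters and transformers.

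## 1 Introduction

Minima of neural networks are rarely isolated. If a continuous group preserves the loss, every minimum lies in a valley of equivalent models. The position in the valley matters whenever weights or hidden features are compared, averaged or reused.

Zhao et al. (2023) proposed conserved quantities as coordinates on such valleys. A symmetric generator $M$ gives the conserved quantity $Q_M(\theta)=\langle\theta,M\theta\rangle$, which confines gradient flow to a small part of the minimum. For a rotation, $Q_M$ is identically zero. They showed instead that the angular momenta of adjacent layers cancel, and left open whether this law hides a conserved quantity.

With weight decay, rotations are the only case that remains. Every $Q_M$ vanishes at every critical point, and what is left of the valley is an orbit of a compact group. At first sight SGD should stand still on this orbit. The loss, the sharpness and the noise level are constant along it, and no minibatch gradient has a tangential component.

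However, zero angular momentum restricts velocities and need not restrict positions. A falling cat turns by changing its shape. Sampling noise keeps changing the function that a network computes, and these changes add up to a rotation of its hidden spaces. Our contributions are:

1. An **alternative between conservation and exploration** (Theorem 4.1). In the absence of a conserved quantity, SGD equidistributes on the valley in polynomial time.
2. An explicit **angular velocity**, valid up to time $\eta^{-3}$ (Theorem 5.1).
3. A **curvature criterion** under which the position in the valley is forgotten at exactly that time (Theorem 5.2).
4. **Sharp step-size thresholds** for deep linear networks on almost every dataset (Theorem 6.1), and the sharp exploration time for a class of nonlinear architectures (Theorem 6.2).

Section 3 fixes the setting. Sections 4 and 5 state the general results, and Section 6 applies them to networks. The proofs are in the appendices.

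## 2 Related Work

**Conserved quantities.** Kunin et al. (2021) and Zhao et al. (2023) derive conserved quantities from symmetries. Marcotte et al. (2023) count them using the Lie algebra generated by gradient fields, an idea that we borrow. Nguyen and Montúfar (2026) characterize the symmetries that give conservation laws, and Silverstein et al. (2026) study angular momenta in attention heads. These works concern what training cannot change. We show that, on a valley of rotations, SGD randomizes the rest.

**SGD along a manifold of minima.** Blanc et al. (2020) and Damian et al. (2021) found a slow drift along minima, and the latter observed that it can cycle. Building on Katzenberger (1991), Li et al. (2022) derived the general limit on the time scale $\eta^{-2}$ and gave a rigorous example of noise-driven rotation. On that scale, our angular velocity is a special case of their drift. Their limit has no diffusion on a symmetry orbit, and our results concern longer times. Related effects are the probability currents of Chaudhari and Soatto (2018) and the equilibria along scaling directions of Ziyin et al. (2024).

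**Representational drift.** The closest work is by Pashakhanloo and Koulakov (2023). Using a formal expansion, they found a diffusion constant of order $\eta^3$ for a two-layer linear autoencoder with Gaussian inputs. We prove that this scale holds generally, and show that on generic data a faster deterministic rotation comes first.

**Convergence of iterates.** Tadić (2015) and Dereich and Kassing (2021) give sufficient step-size conditions for SGD to converge near non-isolated minima. We obtain necessary and sufficient conditions on symmetry orbits.

**Methods.** The geometry of motion with zero angular momentum goes back to Guichardet (1984); see also Montgomery (1993). We use perturbed test functions (Papanicolaou et al., 1977) and a bracket condition in the spirit of Hörmander (1967). We treat one representation of the group at a time, as is usual for compact group extensions (Dolgopyat, 2002).

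## 3 Rotational symmetries and SGD

### 3.1 The parameter space and the valley

Let $K\subset O(d)$ be a compact connected group acting on the parameter space $\mathbb R^d$, with Lie algebra $\mathfrak k$. Let $\ell_1,\dots,\ell_N$ be $K$-invariant real-analytic losses. The index may label a sample or a minibatch. Write $\mathbb E_a$ for the average over it, and put $\mathcal L=\mathbb E_a\ell_a$. SGD is the recursion
$$\theta_{t+1}=\theta_t-\eta_t\nabla\ell_{a_t}(\theta_t),$$
with independent uniform indices $a_t$.

**Definition 3.1.** A critical point $\theta^*$ of $\mathcal L$ is a *regular minimum* if its stabilizer in $K$ is trivial and the Hessian is positive definite on $\mathcal N=(\mathfrak k\theta^*)^\perp$. Its *valley* is $\mathcal O=K\theta^*$.

Proposition 4.2 treats nontrivial stabilizers. The Hessian annihilates $\mathfrak k\theta^*$, and we write $H$ for its restriction to $\mathcal N$. The gradients $g_a=\nabla\ell_a(\theta^*)$ lie in $\mathcal N$ and have mean zero. Their covariance is $\Sigma=\mathbb E_a\,g_ag_a^T$.

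**Example 3.2 (Weight decay).** Suppose the network function is invariant under a linear group $G$ closed under transposition, with Lie algebra $\mathfrak g$. Let each $\ell_a$ include the term $\frac\lambda2|\theta|^2$, with $\lambda>0$. Take $K$ to be the identity component of $G\cap O(d)$. For $M\in\mathfrak g$ we have $\langle\nabla\ell_a,M\theta\rangle=\lambda Q_M(\theta)$. At a critical point, the average of this identity and its derivative give
$$Q_M(\theta^*)=0,\qquad \nabla^2\mathcal L(\theta^*)\,M\theta^*=\lambda(M+M^T)\theta^*. \tag{1}$$
Hence $E=(\mathfrak g\theta^*)^\perp$ is $H$-invariant and contains every $g_a$.

### 3.2 Angular momentum and curvature

Invariance gives $\langle\theta_{t+1}-\theta_t,M\theta_t\rangle=0$ for all $M\in\mathfrak k$. So the cancellation of angular momenta holds exactly at every step. The failure of this constraint to integrate is measured by the antisymmetric bilinear map $\Omega:\mathcal N\times\mathcal N\to\mathfrak k$ defined by
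$$\langle\Omega(z,y)\theta^*,M\theta^*\rangle=\langle y,Mz\rangle\qquad\text{for all }M\in\mathfrak k. \tag{2}$$
We call $\Omega$ the *curvature*. A subset of $\mathfrak k$ *generates* $K_0$ if $K_0$ is the smallest closed subgroup containing the corresponding one-parameter groups.

### 3.3 Step sizes and exploration

We consider constant steps, and decaying steps $\eta_t=\gamma(t+t_0)^{-\alpha}$ with $0<\alpha<1$. For the latter, let $\mathcal C$ be the event that $\operatorname{dist}(\theta_t,\mathcal O)\to0$. Its probability is close to one if $\theta_0$ is near $\mathcal O$ and $t_0$ is large (Appendix A).

**Definition 3.3.** SGD *mixes over* a closed connected subgroup $K_0\subset K$ *with exponent* $\nu$ if both of the following hold.

1. For constant step $\eta$ and $\theta_0=\theta^*$, the law of $\theta_t$ converges weakly to the uniform law on $K_0\theta^*$ whenever $\eta\to0$, $t\eta^\nu\to\infty$, and $t$ is bounded by a power of $1/\eta$.
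2. For $\alpha\le1/\nu$ and any $\theta_0$, almost surely on $\mathcal C$ the set of accumulation points of $(\theta_t)$ is $uK_0\theta^*$ for some $u\in K$.

The upper bound on $t$ only serves to exclude escape to another valley.

## 4 Conserved quantities and exploration of the minimum

Let $V_a=-\nabla\ell_a$. Let $\mathfrak h$ consist of those $M\in\mathfrak k$ for which $M\theta^*$ is a linear combination of values at $\theta^*$ of iterated Lie brackets of the $V_a$. Since $\mathfrak h$ is finite-dimensional, brackets of some length at most $r$ suffice, where we take $r\ge 2$. The *holonomy group* $\mathrm{Hol}\subset K$ is the group generated by $\mathfrak h$.

**Theorem 4.1.** *Let $\theta^*$ be a regular minimum.*

*(a) There is a $K$-invariant analytic submanifold $\mathcal M\supset\mathcal O$ to which all $V_a$ are tangent, and an analytic map $Q:\mathcal M\to K/\mathrm{Hol}$ that is conserved by the flow of every $V_a$ and satisfies $Q(k\theta^*)=k\,\mathrm{Hol}$.*

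*(b) If $\mathrm{Hol}=K$, then SGD mixes over $K$ with exponent $2r$.*

*(c) If the $g_a$ span $\mathcal N$, then $\mathcal M$ is open, small SGD steps near $\mathcal O$ preserve $Q$ exactly, and SGD mixes over $\mathrm{Hol}$ with exponent $2r$.*

Parts (a) and (b) form the alternative: either $Q$ is a nontrivial conserved coordinate on the valley, or SGD explores the whole valley. They allow $N$ to be far smaller than $d$. In case (c), $Q$ is all that SGD remembers about its position.

Weight decay often produces low-rank minima, which have nontrivial stabilizers. These reduce to the regular case.

**Proposition 4.2.** *Let $K$ be any compact symmetry group, and let $\theta^*$ be a critical point with $H\succ0$ and stabilizer $S$. Let $F$ be the fixed subspace of $S$, and let $K'$ be the identity component of $N_K(S)/S$. Then $\theta^*$ is a regular minimum for $K'$ acting on $F$. The conclusions of Theorems 4.1, 5.1 and 5.2 for decaying steps, with all objects computed in $F$, hold for SGD on $\mathbb R^d$ up to a random left translation by an element of $K$.*

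For example, let $O(h)$ act on a weight matrix of rank less than $h$. Then the hidden subspace spanned by the weights converges, and any rotation takes place inside it.

## 5 The rate of rotation

Let $e_i$ be an orthonormal eigenbasis of $H$, with eigenvalues $\kappa_i$. Define the *angular velocity*
$$\omega=\sum_{i<j}\frac{\kappa_j-\kappa_i}{\kappa_j+\kappa_i}\,\Sigma_{ij}\,\Omega(e_i,e_j)\in\mathfrak k. \tag{3}$$

**Theorem 5.1.** *Let $\theta^*$ be a regular minimum.*

*(a) For small constant $\eta$, $\theta_0=\theta^*$ and every $\varepsilon>0$,*
$$\mathbb P\big(|\theta_t-e^{t\eta^2\omega}\theta^*|>\varepsilon\big)\le C_\varepsilon(\eta+t\eta^3).$$

*(b) For $\alpha>1/3$, put $s_t=\sum_{j<t}\eta_j^2$. Almost surely on $\mathcal C$, there is $u\in K$ such that $\theta_t-u\,e^{s_t\omega}\theta^*\to0$.*

Thus the position in a rotating frame is approximately conserved until time $\eta^{-3}$. Mixing over a nontrivial group is therefore impossible with an exponent below $3$. The next result says when this bound is attained.

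**Theorem 5.2.** *Suppose the span of the $g_a$ contains an $H$-invariant subspace $E$ such that $\Omega(E,E)$ generates $K$. Then SGD mixes over $K$ with exponent $3$.*

Under this hypothesis, if $\omega\ne0$, the behavior on $\mathcal C$ is as follows.

| Step-size exponent | Behavior of the weights |
|---|---|
| $1/2<\alpha<1$ | They converge to a point of the valley. |
| $1/3<\alpha\le1/2$ | They rotate forever along $u\,e^{s\omega}\theta^*$. |
| $0<\alpha\le1/3$ | They accumulate at every point of the valley. |

If $\Sigma$ commutes with $H$, then $\omega=0$ and the threshold for convergence drops to $1/3$. Sampling without replacement also changes the picture.

**Proposition 5.3 (Random reshuffling).** *Suppose each epoch uses a fresh uniformly random order of the samples and a single step size, and let $t$ count epochs. For $\alpha>1/3$, the weights converge almost surely on $\mathcal C$. If the elements $\Omega(g_a,g_b)$ generate $K$, the iterates mix over $K$ with exponent $4$.*

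## 6 Applications

Throughout this section, $\ell_a=\frac12|f_\theta(x_a)-y_a|^2+\frac\lambda2|\theta|^2$, with $x_a\in\mathbb R^n$, $y_a\in\mathbb R^m$ and $\lambda>0$. "Almost every" refers to Lebesgue measure.

**Linear networks.** Let $f_\theta(x)=W_L\cdots W_1x$, with $L\ge2$ and all hidden widths equal to $h$, where $2\le h\le\min(m,n)$. Here $K=SO(h)^{L-1}$.

**Theorem 6.1.** *Let $N\ge mn+1$. For almost every dataset, every local minimum at which $W_L\cdots W_1$ has rank $h$ is regular, has $\omega\neq0$, and satisfies the hypothesis of Theorem 5.2.*

So the table above describes the generic behavior at every depth. In particular, the orientations of the $L-1$ hidden layers become independent and uniform.

**Nonlinear networks.** Let $f_\theta(x)$ be analytic in $(\theta,x)$ and invariant under $G=G_1\times\dots\times G_q$. Each $G_j$ is $O(h_j)$ or $GL_{h_j}$, acting by a change of basis in a hidden space.

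Call $\theta$ *identifiable* if the only directions that leave $f_\theta$ unchanged to first order are those in $\mathfrak g\theta$. Call $\theta$ *full* if it contains disjoint $G$-stable blocks $Z_j\in\mathbb R^{h_j\times p_j}$ of rank $h_j<p_j$, where $G_j$ acts on block $j$ by left multiplication and $G_{j+1},\dots,G_q$ act on it trivially. Natural choices of blocks are:

- In a radial network with biases and non-increasing widths, $Z_j=[W_j\ \ b_j]$.
- For low-rank adapters in a frozen analytic network, the down-projections.
- In a pre-norm transformer with continuous inputs and gain-free smooth RMS normalization, $G_1$ rotates the residual stream and $Z_1$ collects the embedding and MLP weights. Each head adds two general linear factors, whose blocks are its query and value matrices.

**Theorem 6.2.** *Let $N\ge2d+2$. For almost every dataset, at every regular minimum that is identifiable and full, SGD mixes over $K$ with exponent $3$.*

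**Weight averaging.** Rotation can make averaged weights leave the valley even though the iterates converge to it.

**Corollary 6.3.** *If $\omega\ne0$ and $1/3<\alpha<1/2$, then almost surely on $\mathcal C$ the average $\frac1T\sum_{t<T}\theta_t$ converges to a point outside $\mathcal O$.*

*Proof.* We have $s_t=c\,t^{1-2\alpha}+c'+o(1)$ with $c>0$. By Fejér's theorem this sequence is equidistributed modulo every period. By Theorem 5.1, the average tends to $u\Pi\theta^*$, where $\Pi$ is the orthogonal projection onto $\ker\omega$. Since $\omega\theta^*\ne0$, the limit has norm less than $|\theta^*|$. ∎

## 7 Discussion

The cancellation of angular momenta delays the exploration of a valley. Noise along the valley would spread the weights in $\eta^{-2}$ steps, whereas SGD needs at least $\eta^{-3}$. Only a conserved quantity can prevent exploration in polynomial time.

Our results are local and asymptotic in the step size, and their constants depend on the minimum. The exponent $2r$ is not optimal in general. If $\mathrm{Hol}\ne K$ and the gradients do not span $\mathcal N$, we prove that $Q$ is conserved by the flows, but discrete steps might still change it. Identifiability is a hypothesis in Theorem 6.2, and we prove that $\omega$ is generically nonzero only for linear networks. We do not treat momentum or adaptive optimizers.

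## A Coordinates near the valley

For small $\varrho$, the map $(k,z)\mapsto k(\theta^*+z)$ is an analytic diffeomorphism from $K\times\{z\in\mathcal N:|z|<2\varrho\}$ onto a neighborhood of $\mathcal O$. By equivariance, a small step with index $a$ has the form
$$(k,z)\mapsto\big(k\,c_a(z,\eta),\ \tau_a(z,\eta)\big).$$
Here $c_a$ and $\tau_a$ are analytic, and the step is the identity for $\eta=0$.

Give $z$ weight $1$ and $\eta$ weight $2$, and put $\rho=|z|+\sqrt\eta$. The symbol $[w]$ denotes an analytic function that is divisible by $\eta$ and whose Taylor series has only terms of weight at least $w$. Such a function is $O(\eta\rho^{w-2})$.

**Lemma A.1.**
$$\tau_a-z=-\eta g_a+[3],\qquad \mathbb E_a(\tau_a-z)=-\eta Hz+[4], \tag{4}$$
$$\log c_a=\eta\,\Omega(z,g_a)+[4],\qquad \mathbb E_a\log c_a=\eta\,\Omega(z,Hz)+[5]. \tag{5}$$

*Proof.* At $\theta=\theta^*+z$, write $V_a=M_a(z)\theta+v_a(z)$ with $M_a\in\mathfrak k$ and $v_a\in\mathcal N$. A step from $\theta^*$ lands at $\theta^*-\eta g_a$, so $c_a(0,\eta)=I$ and $\tau_a(0,\eta)=-\eta g_a$. Hence
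$$\log c_a=\eta M_a+O(\eta^2|z|),\qquad \tau_a=z+\eta v_a+O(\eta^2|z|).$$
The identity $\langle V_a,M\theta\rangle=0$ reads
$$\langle M_a\theta,M\theta\rangle=-\langle v_a,Mz\rangle .$$
Since $v_a(0)=-g_a$, this gives $M_a=\Omega(z,g_a)+O(|z|^2)$. In particular $\mathbb E_aM_a=O(|z|^2)$, so $\mathbb E_av_a=-Hz+O(|z|^2)$. Averaging the same identity now gives $\mathbb E_aM_a=\Omega(z,Hz)+O(|z|^3)$. ∎

**Localization.** Let $\tilde\tau_a$ be $\tau_a$ followed by projection onto the ball $|z|\le\varrho$. The *localized chain* uses $(c_a,\tilde\tau_a)$. For small $\eta$ it agrees with SGD while $|z|\le\varrho/2$. Hence $\tilde\tau_a-\tau_a=O(\eta\rho^w)$ for every $w$.

Fix $\varrho$ small enough that (4) gives $\langle z,\mathbb E_a(\tau_a-z)\rangle\le-c\eta|z|^2+C\eta^2$. Taylor's formula and Young's inequality give, for each integer $p\ge1$,
$$\begin{aligned}\mathbb E_a|\tilde\tau_a|^{2p}&\le(1-2pc\eta)|z|^{2p}+C_p\big(\eta^2|z|^{2p-2}+\eta^{2p}\big)\\&\le(1-c\eta)|z|^{2p}+C_p'\eta^{p+1}.\end{aligned} \tag{6}$$
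By induction,
$$\mathbb E|z_t|^{2p}=O(\eta_t^p). \tag{7}$$
For constant steps this holds uniformly in $t$ and $\eta$ when $z_0$ is zero or stationary. For decaying steps it holds from any starting time and state, because $\eta_t/\eta_{t+1}=1+o(\eta_t)$. Taking $p$ large shows that $z_t\to0$ almost surely for decaying steps.

It suffices to prove our results for the localized chain. For constant steps, it differs from SGD before time $t$ with probability $O(t\eta^p)$, for every $p$. For decaying steps, on $\mathcal C$ the run coincides with the localized chain started from its own state at some time, and there are only countably many starting times.

Finally, (6) makes $|z_t|^{2p}+C_p'\sum_{j\ge t}\eta_j^{p+1}$ a supermartingale when $(p+1)\alpha>1$. The maximal inequality then gives the claim about $\mathbb P(\mathcal C)$ in Section 3.3.

## B Almost conserved quantities and a mixing criterion

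In this appendix, $c_a$ takes values in a closed connected subgroup $K_0$. We use only (4) and
$$\log c_a=[3],\qquad\mathbb E_a\log c_a=[4]. \tag{8}$$
Define
$$\mathcal A=-\langle Hz,\nabla_z\rangle+\tfrac\eta2\operatorname{tr}(\Sigma\nabla_z^2),\qquad \Sigma_\infty=\int_0^\infty e^{-sH}\Sigma e^{-sH}ds,$$
and let $\zeta$ be a centered Gaussian vector with covariance $\Sigma_\infty$.

**Lemma B.1.** *Let $p(z,\eta)$ be a homogeneous polynomial of weight $w$, and put $\bar p=\mathbb E\,p(\zeta,1)$, which vanishes for odd $w$. There is a homogeneous polynomial $f$ of weight $w$ with $f(0,\eta)=0$ and*
$$\mathbb E_af(\tau_a,\eta)-f(z,\eta)=\eta\big(\bar p\,\eta^{w/2}-p\big)+[w+3].$$

*Proof.* By (4) and Taylor's formula, the left side is $\eta\mathcal Af+[w+3]$. The operator $\langle Hz,\nabla_z\rangle$ is invertible on forms of each positive degree in $z$, and the other term of $\mathcal A$ lowers that degree. Working down in degree, we can solve $\mathcal Af=b\eta^{w/2}-p$ for some constant $b$. At $\eta=1$ the law of $\zeta$ is stationary for $\mathcal A$, so $b=\bar p$. ∎

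The localized $z$-chain is a Feller chain on a compact ball, so it has a stationary law $\mu_\eta$.

**Lemma B.2.** *For analytic $F(z,\eta)$ and every $n$, the integral $\int F\,d\mu_\eta$ equals a polynomial in $\eta$ up to $O(\eta^n)$. If the lowest part of $F$ is $p$, of weight $w$, the integral is $\bar p\,\eta^{w/2}+O(\eta^{(w+1)/2})$.*

*Proof.* With $f$ from Lemma B.1, the function
$$F-\bar p\eta^{w/2}+\eta^{-1}\big(\mathbb E_af(\tau_a,\eta)-f\big)$$
has weight at least $w+1$. By stationarity and (7), the integral of its last term is smaller than every power of $\eta$. Iterate, and bound the remainder by (7). ∎

Let $\pi$ be a finite-dimensional unitary representation of $K_0$. We use the same letter for its derivative.

**Lemma B.3.** *For each $n\ge2$ there are matrix polynomials $\Phi(z,\eta)$ and $A(\eta)$, with $\Phi(0,\eta)=I$, $\Phi=I+O(\rho^2)$ and $A=I+O(\eta^2)$, such that*
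$$\Xi_a:=\pi(c_a)\,\Phi(\tilde\tau_a,\eta)-\Phi(z,\eta)A(\eta)$$
*satisfies $\mathbb E_a\Xi_a=O(\eta\rho^{2n})$.*

*Proof.* We may replace $\tilde\tau_a$ by $\tau_a$. For $\Phi=A=I$, the residual $\mathbb E_a\Xi_a$ is $[4]$ by (8). Suppose the residual is $\eta p+[w+3]$, with $p$ homogeneous of weight $w\ge2$. Apply Lemma B.1 entrywise, add $f$ to $\Phi$, and add $\bar p\,\eta^{1+w/2}$ to $A$. This cancels $\eta p$.

All other new terms are $[w+3]$. Indeed, $\mathbb E_a\pi(c_a)-I$ and $A-I$ have weight at least $4$, and $\Phi-I$ has weight at least $2$. The product $(\pi(c_a)-I)(f(\tau_a,\eta)-f)$ has weight at least $w+4$. Continue through $w=2n-1$. ∎

Thus $\pi(k)\Phi(z,\eta)$ is conserved in expectation, up to the factor $A$ and a small error. Its fluctuations are measured by
$$\Gamma=\int\mathbb E_a\,\Xi_a^*\Xi_a\,d\mu_\eta .$$

**Proposition B.4.** *Suppose that for every nontrivial irreducible $\pi$ and every large $n$ there is $c>0$ with $\Gamma\succeq c\eta^\nu I$ for small $\eta$. Then SGD mixes over $K_0$ with exponent $\nu$.*

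*Proof.* Take $n\ge\nu$, and also $n\ge1/\alpha$ for decaying steps. By Lemma B.2, there is a Hermitian polynomial $B(\eta)$ with $B(0)=I$ and
$$\int\Phi^*\Phi\,d\mu_\eta=B+O(\eta^{n+1}).$$
Since $\pi(c_a)$ is unitary,
$$(\Phi^*\Phi)(\tilde\tau_a,\eta)=(\Phi A+\Xi_a)^*(\Phi A+\Xi_a).$$
Averaging and using stationarity gives $B=A^*BA+\Gamma+O(\eta^{n+1})$. Therefore $\hat A=B^{1/2}AB^{-1/2}$ has operator norm at most $1-c'\eta^\nu$.

After a left translation, the chain starts at $k=I$. Put
$$m_t=\mathbb E\big[\pi(k_t)\Phi(z_t,\eta_t)\big]\,B(\eta_t)^{-1/2}.$$
Lemma B.3 and (7) give
$$m_{t+1}=m_t\hat A(\eta_t)+O\big(\eta_t^{n+1}+\eta_t-\eta_{t+1}\big),\qquad \mathbb E\,\pi(k_t)=m_t+O(\eta_t).$$
For constant steps, it follows that $\|\mathbb E\,\pi(k_t)\|\le C(e^{-c't\eta^\nu}+\eta)$. The Peter–Weyl theorem gives the first part of Definition 3.3.

For $\alpha\le1/\nu$, the errors are summable and $\sum\eta_t^\nu=\infty$, so $m_t\to0$. Hence, from any starting time and state, the law of $k_t$ tends to Haar measure. For a nonempty open set $U\subset K_0$, the Markov property gives
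$$\mathbb P\big(k_t\in U\text{ infinitely often}\mid\text{the past up to time }s\big)\ge\mathrm{Haar}(U)>0$$
for every $s$. By Lévy's zero–one law the event is almost sure. Applying this to a countable base of open sets gives the second part. ∎

## C Proofs for Section 4

**Proof of Theorem 4.1(a).** Nagano's theorem (1966) states that a Lie algebra of analytic vector fields partitions a manifold into connected immersed analytic leaves, whose tangent spaces are the values of the algebra.

In our coordinates, $V_a=(kM_a(z),v_a(z))$. Let $\hat\Lambda$ be the leaf of the $V_a$ through $(I,0)$, and let $\Lambda$ be the leaf of the $v_a$ through $0$. Projection respects brackets, so $\hat\Lambda\to\Lambda$ is a submersion. Its kernel at $(I,0)$ is $\mathfrak h$. Choose an analytic section $z\mapsto(s(z),z)$ over a small disc $\Lambda_0\subset\Lambda$, with $s(0)=I$.

For $M\in\mathfrak h$, some field in the Lie algebra equals $M\theta^*$ at $\theta^*$. By equivariance, its integral curve is $e^{tM}\theta^*$. Since $K$ permutes the leaves, $e^{tM}$ preserves $\hat\Lambda$. Counting dimensions, the tangent space of $\hat\Lambda$ at $(s(z),z)$ is the sum of $\mathfrak h\,s(z)$ and the tangent space of the section.

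On $\mathcal M=K\times\Lambda_0$, define
$$Q(k,z)=k\,s(z)^{-1}\,\mathrm{Hol}.$$
Its differential vanishes on both summands. By equivariance it annihilates every $V_a$ throughout $\mathcal M$. ∎

**Proof of Theorem 4.1(b).** We verify the hypothesis of Proposition B.4 with $\nu=2r$. The idea is that small fluctuations would make $\pi(k)\Phi$ nearly conserved by every step, and hence by brackets.

Identify a vector- or matrix-valued function $F(z)$ with the equivariant function $\pi(k)F(z)$. Its difference quotient along step $a$ is
$$D_aF=\eta^{-1}\big(\pi(c_a)\,F\circ\tilde\tau_a-F\big).$$
Let $\|\cdot\|$ be the norm of $L^2(\mu_\eta)$. Stationarity gives $\mathbb E_a\|F\circ\tilde\tau_a\|^2=\|F\|^2$, so
$$\|D_aF\|\le(1+\sqrt N)\,\eta^{-1}\|F\|. \tag{9}$$

Put $\Psi(k,z)=\pi(k)\Phi(z,0)$. Near $(z,\eta)=(0,0)$, localization has no effect on the first $r$ steps. There
$$\Xi_a/\eta=D_a\Phi-\Phi(A-I)/\eta$$
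is analytic, and it equals $V_a\Psi$ at $\eta=0$. Consequently, for $j\le r$, the function $D_{a_j}\cdots D_{a_2}(\Xi_{a_1}/\eta)$ is analytic near $(0,0)$, where its value is $(V_{a_j}\cdots V_{a_1}\Psi)(\theta^*)$.

By (7), $\mu_\eta$ gives mass at least $1/2$ to $|z|\le\eta^{1/4}$ for small $\eta$. Together with (9), this yields, uniformly over unit vectors $v$,
$$\big|(V_{a_j}\cdots V_{a_1}\Psi)(\theta^*)v\big|\le C\eta^{-j}\|\Xi_{a_1}v\|+o(1)\le C'\eta^{-r}(v^*\Gamma v)^{1/2}+o(1).$$

For $M\in\mathfrak h$, the derivative of $\Psi$ along $M\theta^*$ is $\pi(M)$. By the choice of $r$, it is a linear combination of these iterated derivatives. Summing over a basis $M_i$ of $\mathfrak h$ gives
$$\sum_i|\pi(M_i)v|\le C\eta^{-r}(v^*\Gamma v)^{1/2}+o(1).$$
The $M_i$ generate the group and $\pi$ has no nonzero fixed vector, so the left side has a positive lower bound. Thus $\Gamma\succeq c\eta^{2r}I$. ∎

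**Proof of Theorem 4.1(c).** Now the $V_a(\theta)$ span $(\mathfrak k\theta)^\perp$ near $\mathcal O$. So $\Lambda_0$ is open, and we may choose $s$ with $ds(0)=0$. The segment from $\theta$ to $\theta+\eta V_a(\theta)$ is orthogonal to every orbit it meets, because
$$\big\langle V_a(\theta),M(\theta+tV_a(\theta))\big\rangle=0\qquad(M\in\mathfrak k).$$
Hence $Q$ is constant along the segment.

Replace the coordinate $k$ by $k\,s(z)^{-1}$. The multiplier becomes $s(z)\,c_a\,s(\tau_a)^{-1}$, which lies in $\mathrm{Hol}$ because $Q$ is conserved. Since $s=I+O(|z|^2)$, its logarithm is $[3]$, and the part of weight $3$ is linear in $g_a$. Thus (8) holds. The proof of (b) now applies on $Q^{-1}(\mathrm{Hol})$, with $K_0=\mathrm{Hol}$. ∎

**Proof of Proposition 4.2.** Gradients at points of $F$ lie in $F$. If $M\theta^*\in F$, averaging $M$ over conjugation by $S$ does not change $M\theta^*$. So $F\cap\mathfrak k\theta^*$ is the tangent space of $K'\theta^*$, and $\theta^*$ is regular in $F$.

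Choose an $S$-invariant complement $\mathfrak m$ of $\mathrm{Lie}(S)$ in $\mathfrak k$. Points near $\theta^*$ are uniquely of the form $e^M(\theta^*+z)$ with $M\in\mathfrak m$ and $z\in\mathcal N$ small. This defines $c_a$, $\tau_a$ and a localized chain as before. By uniqueness, a chain started in $F$ is the localized chain of $(K',F)$.

Run a chain $(k'_t,z'_t)$ from $(I,0)$ with the same samples as $(k_t,z_t)$. We have $\partial_z\tau_a=I+O(\eta)$ and $\mathbb E_a\partial_z\tau_a=I-\eta H+O(\eta\varrho+\eta^2)$. Projection onto the ball is $1$-Lipschitz, so
$$\mathbb E|z_{t+1}-z'_{t+1}|^2\le(1-c\eta_t)\,\mathbb E|z_t-z'_t|^2.$$
The increments of $k_t(k'_t)^{-1}$ are $O(\eta_t|z_t-z'_t|)$, so they are almost surely summable. Hence $\theta_t-u\theta'_t\to0$ for some $u\in K$. ∎

## D Proofs for Section 5

Consider the first step of Lemma B.3 for the chain (5). Here $p=\pi(\Omega(z,Hz))$. Define
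$$\chi(z)=\frac12\sum_{i,j}\frac{\kappa_j-\kappa_i}{\kappa_j+\kappa_i}\,\Omega(e_i,e_j)\,z_iz_j .$$
Then $\omega=\mathbb E_a\chi(g_a)$ and $\mathcal A\chi=\eta\omega-\Omega(z,Hz)$. Therefore
$$\Phi=I+\pi(\chi)+O(\rho^3),\qquad A=\pi(e^{\eta^2\omega})+O(\eta^3). \tag{10}$$

**Proof of Theorem 5.1.** Use the defining representation of $K$ and $n=2$. The bounded process $U_t=k_t\Phi(z_t,\eta_t)e^{-s_t\omega}$ satisfies
$$\mathbb E\,\big\|\mathbb E[U_{t+1}-U_t\mid\text{the past}]\big\|\le C\big(\eta_t^3+\eta_t-\eta_{t+1}\big).$$
For $\alpha>1/3$ this bound is summable. So $U_t$ is an $L^1$-bounded martingale plus an absolutely convergent series, and it converges almost surely. Since $z_t\to0$, part (b) follows.

For constant steps, the orthogonal matrix $u_t=k_te^{-t\eta^2\omega}$ has $\mathbb Eu_t=I+O(\eta+t\eta^3)$. Hence
$$\mathbb E\|u_t-I\|_F^2=2\operatorname{tr}(I-\mathbb Eu_t)=O(\eta+t\eta^3).$$
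Markov's inequality, (7) and the localization bound give (a). ∎

**Proof of Theorem 5.2.** By (4), (5) and (10), $\Xi_a=\eta\,\pi(b(z,g_a))+O(\eta\rho^2)$, where
$$b(z,g)=\Omega(z,g)-d\chi_z(g)=\sum_{i,j}\frac{2\kappa_i}{\kappa_i+\kappa_j}\,\Omega(e_i,e_j)\,z_ig_j .$$
Lemma B.2 gives
$$\Gamma=\eta^3\,\mathbb E\big[\pi(b(\zeta,g_a))^*\pi(b(\zeta,g_a))\big]+O(\eta^{7/2}).$$

Let $v$ be in the kernel of the leading coefficient. Since $E\subset\operatorname{range}\Sigma\subset\operatorname{range}\Sigma_\infty$, we have $\pi(b(z,g))v=0$ for all $z,g\in E$. Taking $z$ and $g$ to be eigenvectors of $H$ in $E$ shows that $\pi(\Omega(E,E))v=0$. So $v$ is fixed by $K$, and $v=0$. Proposition B.4 applies with $\nu=3$. ∎

**Proof of Proposition 5.3.** Treat an epoch as one step, indexed by a permutation $\sigma$. Composing the expansions in the proof of Lemma A.1 gives
$$\tau_\sigma-z=-\eta NHz+[4],\qquad\log c_\sigma=\eta N\Omega(z,Hz)+\eta^2\beta_\sigma+[5],$$
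where $\beta_\sigma=-\sum_{i<j}\Omega(g_{\sigma(i)},g_{\sigma(j)})$ has mean zero. So Appendix B applies with $NH$ in place of $H$ and with $\Sigma=0$.

It gives $A=I+O(\eta^3)$. The proof of Theorem 5.1(b), with $\omega=0$, then shows convergence.

It also gives $\Xi_\sigma=\eta^2\pi(\beta_\sigma)+O(\eta\rho^3)$, and hence
$$\Gamma=\eta^4\,\mathbb E_\sigma\pi(\beta_\sigma)^*\pi(\beta_\sigma)+O(\eta^{9/2}).$$
Exchanging adjacent samples $a,b$ changes $\beta_\sigma$ by $\pm2\Omega(g_a,g_b)$. Thus the $\beta_\sigma$ generate $K$, and Proposition B.4 applies with $\nu=4$. ∎

## E Proofs for Section 6

### E.1 Proof of Theorem 6.1

Let $W=W_L\cdots W_1$ have rank $h$, and let $J$ be the derivative of the product map. Rank-$h$ factorizations are unique up to $G=GL_h^{L-1}$, which acts freely on them. Thus $\ker J=\mathfrak g\theta$ and $E=\operatorname{range}J^T$. Write $\mathfrak g=\mathfrak k\oplus\mathfrak p$, with $\mathfrak p$ the symmetric part. Let $E_{kl}$ denote the matrix units.

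**Critical points and regularity.** Let $\mathcal B$ be the set of rank-$h$ parameters at which all $Q_M$ vanish. It is an analytic manifold of dimension $\dim E+\dim K$. Its equations are $W_{i+1}^TW_{i+1}=W_iW_i^T$. By successive singular value decompositions, orthogonal changes of basis bring each point to a *diagonal point*, where every $W_i$ is $\operatorname{diag}(s_1,\dots,s_h)$ padded with zeros and all $s_k>0$.

Let $R=WX-Y$ have columns $r_a$. By (1), the critical points with $\operatorname{rank}X=n$ form the manifold
$$\mathcal Z=\{(\theta,X,R):\ \theta\in\mathcal B,\ J^T(RX^T)=-N\lambda\theta\}.$$
It is an affine bundle over $\mathcal B\times\{\operatorname{rank}X=n\}$, of dimension $\dim K+N(n+m)$. Orthogonal changes of basis permute its components transitively. The map $\mathcal Z/K\to\{(X,Y)\}$ is between manifolds of equal dimension, so it sends null sets to null sets.

The derivative of $\nabla\mathcal L$ in $Y$ has range $E$. By (1), its derivative in $\theta$ has $\mathfrak p\theta$ in its range. Counting dimensions, $T\mathcal Z$ is the kernel of the total derivative. At a regular point of the projection to $(X,Y)$, the kernel of the Hessian is therefore $\mathfrak k\theta$. By Sard's theorem, for almost every dataset all rank-$h$ local minima are regular.

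It remains to show that three properties hold off a null subset of $\mathcal Z$. The first and third state that an analytic or meromorphic function is nonzero, so one example of each suffices.

**The $g_a$ span $E$.** We have $g_a-g_b=J^T(r_ax_a^T-r_bx_b^T)$. Choose $T\ne0$ with $J^TT=-N\lambda\theta$. Write $T=\sum_ju_jb_j^T$, for a basis $b_j$ of $\mathbb R^n$ such that every $u_j\ne0$. Split each $u_j$ into a sum of $m$ independent vectors. This gives $mn$ samples whose matrices $r_ax_a^T$ form a basis and sum to $T$. Set the remaining residuals to zero. The differences then span all matrices.

**The curvature generates $K$.** At a diagonal point, for $k,l\le h$,
$$J^TE_{kl}=\big(s_k^{L-i}s_l^{i-1}E_{kl}\big)_{i=1}^L .$$
Put $z=J^TE_{11}$, $y=J^TE_{12}$ and $q=s_2/s_1$. Let $M_\varphi\in\mathfrak k$ equal $\varphi_i(E_{12}-E_{21})$ in hidden layer $i$, with $\varphi_0=\varphi_L=0$. The action is $(M\theta)_i=M_iW_i-W_iM_{i-1}$, so
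$$|M_\varphi\theta|^2=2s_1^2\sum_i\big((1+q^2)\varphi_i^2-2q\varphi_i\varphi_{i-1}\big),\qquad\langle y,M_\varphi z\rangle=-s_1^{2L-2}\sum_iq^i\varphi_i .$$
Rotations of other coordinate planes are orthogonal to these, and contribute zero to the right side of (2). Hence $\Omega(z,y)$ is a nonzero multiple of $M_\varphi$, where
$$(1+q^2)\varphi_i-q(\varphi_{i-1}+\varphi_{i+1})=q^i\qquad(0<i<L).$$

Substituting $\varphi_i=q^i\psi_i$ gives $(1+q^2)\psi_i-\psi_{i-1}-q^2\psi_{i+1}=1$, so $\psi_i\to i$ as $q\to0$. The rational functions $\varphi_i(q)$ thus vanish to different orders at $0$ and are linearly independent. Outside a countable set of $q$, their values are independent over $\mathbb Q$.

By Kronecker's theorem, $\Omega(z,y)$ then generates the full torus $SO(2)^{L-1}$ of this coordinate plane. The same holds for every coordinate plane, and these tori generate $K$.

**The angular velocity is nonzero.** We have $\omega=\mathbb E\,\Omega(\zeta,H\zeta)$ and $H\Sigma_\infty+\Sigma_\infty H=\Sigma$. By Cramer's rule, $\omega$ extends to a meromorphic function on $\mathcal Z$.

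Take $XX^T=NI$, with the first two columns both equal to $\varepsilon(1,1,0,\dots,0)^T$ for a small $\varepsilon>0$. This is possible because $N\ge n+2$. Take a diagonal point with $s_1\ne s_2$, and multiply it by a large constant $c$. The Hessian is $J^TJ$, which scales as $c^{2L-2}$, plus a term independent of $c$.

The vectors $z$ and $y$ are eigenvectors of $J^TJ$, with distinct eigenvalues
$$\kappa=Ls_1^{2L-2},\qquad\kappa'=\sum_{i=1}^Ls_1^{2(L-i)}s_2^{2(i-1)}.$$
If $H|_E$ were $J^TJ$, we would have
$$\chi(z+y)=\frac{\kappa'-\kappa}{\kappa'+\kappa}\,\Omega(z,y)\ne0.$$
The form $\chi|_E$ depends continuously on $H|_E$ and is unchanged when $H|_E$ is rescaled. So $\chi(z+y)\ne0$ for large $c$.

Now add $t$ to the first coordinate of $r_1$, and subtract it from that of $r_2$. This stays in $\mathcal Z$ and leaves $H$ unchanged. It changes $g_1$ and $g_2$ by $\pm t\varepsilon(z+y)$. The coefficient of $t^2$ in $\omega=\mathbb E_a\chi(g_a)$ is $2\varepsilon^2\chi(z+y)/N\neq0$. ∎

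### E.2 Proof of Theorem 6.2

We apply Theorem 5.2 to $E=(\mathfrak g\theta^*)^\perp$, which is $H$-invariant by Example 3.2.

**The $g_a$ span $E$.** We use the dimension count of Sontag (2002). Consider triples $(\theta,\xi,c)\in\mathbb R^{2d+1}$ with $\partial_\xi f_\theta\not\equiv0$. For each such triple, the equation
$$\langle\partial_\xi f_\theta(x),f_\theta(x)-y\rangle=c$$
defines a proper analytic subset of the pairs $(x,y)$. So the triples, together with the datasets whose samples all solve it, form an analytic set of dimension at most
$$2d+1+N(n+m-1)<N(n+m).$$
Its projection to the space of datasets is null.

Suppose a nonzero $\xi\in E$ were orthogonal to all $g_a$. Identifiability gives $\partial_\xi f_{\theta^*}\not\equiv0$. The dataset would then lie in this null set, with $c=-\lambda\langle\xi,\theta^*\rangle$.

**The curvature spans $\mathfrak k$.** By (2), it suffices to find, for each nonzero $M=(M_1,\dots,M_q)\in\mathfrak k$, vectors $z,y\in E$ with $\langle y,Mz\rangle\ne0$.

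Let $j$ be the first index with $M_j\ne0$, and choose a unit vector $w\in\ker Z_j$. For $u\in\mathbb R^{h_j}$, the vector with $uw^T$ in block $j$ and zeros elsewhere is orthogonal to $\mathfrak g_i\theta^*$ for every $i\ge j$.

For $i=j-1,\dots,1$ in turn, add a correction in block $i$ that makes the vector orthogonal to $\mathfrak g_i\theta^*$. This is possible because $B\mapsto BZ_i$ is injective. It preserves the conditions already met, because later factors act trivially on block $i$. We obtain a vector $z_u\in E$.

The element $M$ acts as zero on the blocks before $j$, and by $M_j$ on block $j$. Hence
$$\langle z_{u'},Mz_u\rangle=\langle u',M_ju\rangle,$$
which is nonzero for suitable $u$ and $u'$. ∎
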